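# Tracking Inside Robust Model Predictive Path Integral Control: Sharp Limits on the Nonholonomic Integrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Model Predictive Path Integral Control (RMPPI) drives a nominal and a real copy of the plant with the same exploration noise. Its analysis assumes that a tracking controller brings the two copies together exponentially fast. We determine how much tracking is possible on Brockett's nonholonomic integrator with $m\ge3$ inputs. We allow every causal tracker that, as in RMPPI, acts without seeing the current noise. For the zero plan, unit noise covariance and a generic initial error, exponential tracking has probability zero. In this setting the infimum of the almost sure bounds on $\limsup_t\sqrt t\,\mathrm{err}_t$, where $\mathrm{err}_t$ is the body-frame error, is exactly $\sqrt{B_m}$. Here $B_3=0$, $B_4=1$, and $B_m=(m-1)^2/8$ for $m\ge5$. For $m\ge4$ and a generic initial error, we also prove an inequality between tracking accuracy, the free energy threshold and the number of rollouts, valid for every plan, horizon and nonnegative cost. Its exponent is sharp. With the zero plan, a bounded cost and a freely chosen horizon, $\rho^{-4B_m+o(1)}$ rollouts are necessary and sufficient to estimate the free energy consistently while bringing every rollout within $\rho$ of its nominal trajectory.

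## I. Introduction

Sampling-based predictive controllers lose their warm start when a disturbance moves the state. RMPPI [1] addresses this by simulating each noise sequence twice, once from a protected nominal state and once from the real state. A tracking controller steers the second rollout toward the first, and importance weights account for its action. The analysis in [1] involves a free energy threshold $\alpha$, a sampling error, and a rate $\gamma<1$ at which the rollouts are assumed to converge. The tracker is left as a design choice, so it is natural to ask how far a better tracker could extend the analysis.

Nonholonomic systems are a natural test. Their linearizations are uncontrollable at rest, but an RMPPI rollout is excited by white noise and never rests. One might therefore expect exponential tracking to hold almost surely. We show that it can fail for every tracker, and we compute what replaces it. The plant is Brockett's integrator with $m$ inputs [2], the canonical model of a system controllable through first-order brackets. The answers depend on one constant:
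$$
B_3=0,\qquad B_4=1,\qquad B_m=\frac{(m-1)^2}{8}\quad(m\ge5).\tag{1}
$$
We make three contributions. Each holds for almost every initial error, in coordinates where the noise has unit covariance.

**1.)** For $m\ge3$ and the zero plan, the tracking error of every tracker is almost surely not square summable. For $m\ge4$ the same is true of every constant plan, however large (Theorem 1).

**2.)** For $m\ge3$ and the zero plan, we find the optimal rate and its constant. No tracker achieves $\limsup_t\sqrt t\,\mathrm{err}_t<\sqrt{B_m}$ with positive probability, and an explicit tracker with memory comes arbitrarily close to this value almost surely (Theorem 2).

**3.)** For $m\ge4$, we show that tracking must be paid for in plan energy, estimated free energy, or samples. With the zero plan, bounded costs and a free horizon, accuracy $\rho$ in every rollout costs exactly $\rho^{-4B_m+o(1)}$ samples (Theorem 3).

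Section II discusses earlier work, and Section III sets up the sampler and its error dynamics. Section IV develops the tools for the lower bounds and constructs the tracker. Section V states and proves the three theorems.

## II. Related Works

In [1], the tracking assumption is motivated by control contraction metrics [3]. Later work notes the difficulty of designing such trackers and substitutes an invariant tube [4]. Recent finite-sample analyses give sufficient conditions for closed-loop guarantees of MPPI [5], [6], and identify a conflict between stability and sample efficiency in the choice of covariance [7]. The closest sampling lower bound is that of Pan et al. [8]. They show that open-loop sampling of an unstable linear plant needs exponentially many rollouts, and that feedback removes this cost. Our plant has no exponentially unstable mode, and our lower bounds hold for every tracking feedback.

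Classical obstructions for nonholonomic systems exclude regular feedback that stabilizes a point [9] or all feasible references at once [10]. They do not exclude tracking almost every random reference with discontinuous or history-dependent feedback. In probability, Kendall [11] couples two Brownian motions together with all their Lévy areas, in every dimension, by transforming the noise increments. Bonnefont and Juillet [12] prove moment obstructions to co-adapted couplings for $m=2$. Arnaudon et al. [13] couple in every dimension by a change of measure that anticipates the noise. An RMPPI tracker can only add a non-anticipating shift. To our knowledge, neither the almost sure obstruction for such shifts nor the constant (1) was known.

Several of our tools have precedents. Ranade and Sahai [14] determine the best decay rates of scalar systems with multiplicative actuation noise. Homogeneous supersolutions are a standard way to find exponents of controlled martingales, usually under uniform ellipticity and without a closed form [15], [16]. Negative powers of norms on exterior products appear in [17]. Our loops adapt sinusoidal steering [18], and our sampling upper bound uses the truncation argument of Chatterjee and Diaconis [19].

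## III. Mathematical Background

Let the state be $x=(y,z)\in\mathbb R^m\times\Lambda^2\mathbb R^m$, with input $v\in\mathbb R^m$ and dynamics
$$
y_{t+1}=y_t+v_t,\qquad z_{t+1}=z_t+y_t\wedge v_t.\tag{2}
$$
This controllable system is both the Euler and the zero-order-hold discretization of Brockett's integrator. Exterior powers carry their usual Euclidean norms, and we identify bivectors with skew-symmetric matrices. We take the time step and the noise covariance $\Sigma$ to be $1$ and $I$. The substitution $y\mapsto(\Delta t\,\Sigma^{1/2})^{-1}y$, with the induced map on $z$, reduces the general case to this one. There is no external disturbance.

**Augmented Sampler:** Fix a deterministic plan $U=(u_t)$ and initial states $x_0,x_0^*$. As in Algorithm 1 of [1], the nominal and real copies of (2) receive
$$
v_t^*=u_t+\epsilon_t,\qquad v_t=u_t+\epsilon_t+k_t .
$$
Under the sampling law $\mathbb Q$, the noise $\epsilon_t\sim\mathcal N(0,I)$ is $\mathcal G_{t+1}$-measurable and independent of $\mathcal G_t$, for some filtration $(\mathcal G_t)$. A *tracker* is any sequence of $\mathcal G_t$-measurable vectors $k_t$. It may be discontinuous, randomized and unbounded, and it may use the whole past and the whole plan. Expectations are under $\mathbb Q$ unless indicated.

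For any adapted sequence $b$, the process
$$
L_t[b]=\exp\Big(-\sum_{l<t}b_l\cdot\epsilon_l-\frac12\sum_{l<t}|b_l|^2\Big)
$$
is a martingale of mean one. Reweighting by it makes the vectors $\epsilon_l+b_l$ independent standard Gaussians. The maximal inequality for $L_t[\pm2\eta b]$ gives, for $\eta,c>0$,
$$
\mathbb Q\Big(\exists t:\ \Big|\sum_{l<t}b_l\cdot\epsilon_l\Big|>\eta\sum_{l<t}|b_l|^2+c\Big)\le2e^{-2\eta c}.\tag{3}
$$

For a horizon $T$, the importance weight of [1, Lemma 2] is $w=L_T[u+k]$. It is the density of the base law $\mathbb P$, under which the real inputs $v_t$ are independent standard Gaussians. Let $S$ be a cost of the real path and $\lambda>0$ a temperature. The free energy and its estimate from $N$ independent rollouts are
$$
\mathcal F=-\lambda\log\mathbb E_{\mathbb P}\,e^{-S/\lambda},\qquad
\mathcal F_{MC}=-\lambda\log\frac1N\sum_{n=1}^Nw_ne^{-S_n/\lambda}.
$$
We write $\|U\|^2=\sum_{t<T}|u_t|^2$. We use the sampler and weights of [1], but not its free energy growth bound.

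**Tracking Error:** System (2) is left invariant for the product $(y,z)(y',z')=(y+y',z+z'+y\wedge y')$. The body-frame error $(x^*)^{-1}x$ has components
$$
e=y-y^*,\qquad \zeta=z-z^*-y^*\wedge e,\tag{4}
$$
and we set $\mathrm{err}_t=(|e_t|^2+|\zeta_t|^2)^{1/2}$. Substitution in (2) gives $\zeta_{t+1}-\zeta_t=e_t\wedge(v_t+v_t^*)+v_t\wedge v_t^*$. Hence
$$
e_{t+1}=e_t+k_t,\qquad \zeta_{t+1}=\zeta_t+s_t\wedge(\epsilon_t+b_t),\tag{5}
$$
where from now on
$$
s_t=e_t+e_{t+1},\qquad b_t=u_t+\tfrac12k_t .
$$
Both vectors are $\mathcal G_t$-measurable, and (5) is exact.

For the zero plan, put $d_t=(-1)^{t+1}e_t$, $a_t=(-1)^ts_t$ and $\xi_t=(-1)^t\epsilon_t$. Since $k_t=s_t-2e_t$, (5) becomes
$$
d_{t+1}=d_t+a_t,\qquad \zeta_{t+1}=\zeta_t+a_t\wedge d_t+a_t\wedge\xi_t.\tag{6}
$$
Thus the tracker can remove area by moving $d$ around a loop, but every move injects noise.

We call $\zeta_0$ *generic* if its matrix rank is at least $2\lceil(m-1)/4\rceil$. This holds on an open set of full measure. For $3\le m\le5$ it just means $\zeta_0\neq0$.

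## IV. Theoretical Limits for Robust MPPI

We prove five lemmas. The first is a calculation used in both directions. The next two yield the lower bounds, and the last two construct the tracker.

**Derivatives Along the Noise:** Write a nonzero bivector in normal form as $\zeta=\sum_i\sigma_i\omega_i$. Here $\sigma_1\ge\sigma_2\ge\dots>0$, and the $\omega_i$ are unit bivectors of mutually orthogonal oriented planes $\Pi_i$. Let $J_i$ be the quarter turn of $\Pi_i$.

The polynomial $P_j(\zeta)=|\zeta^{\wedge j}/j!|^2$ is the $j$th elementary symmetric function of the $\sigma_i^2$, with $P_0=1$. Let $P_j^{(i)}$ be the same function with $\sigma_i$ omitted. Where $P_j>0$, define
$$
g_j=\tfrac12\log P_j,\qquad \pi_{ij}=\sigma_i^2P^{(i)}_{j-1}/P_j\in[0,1].
$$
In particular $g_1=\log|\zeta|$. For $a\in\mathbb R^m$, let $\nabla_a\Phi$ and $\Delta_a\Phi$ be the gradient and Laplacian of $\xi\mapsto\Phi(\zeta+a\wedge\xi)$ at $\xi=0$.

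**Lemma 1.** *Let $a^{(i)}$ be the projection of $a$ on $\Pi_i$, and let $a^{(0)}=a-\sum_{i\ge1}a^{(i)}$. If $j\ge1$ and $P_j(\zeta)>0$, then*
$$
\nabla_ag_j=\sum_{i\ge1}\frac{\pi_{ij}}{\sigma_i}J_ia^{(i)},
$$
$$
\Delta_ag_j=\sum_{i\ge1}\frac{|a^{(i)}|^2}{\sigma_i^2}\big[(m-2j+1)\pi_{ij}-2\pi_{ij}^2\big]+(m-2j+1)\frac{P_{j-1}}{P_j}|a^{(0)}|^2 .
$$

*Proof.* Because $(a\wedge\xi)^{\wedge2}=0$,
$$
\frac{(\zeta+a\wedge\xi)^{\wedge j}}{j!}=\frac{\zeta^{\wedge j}}{j!}+\Theta\wedge\xi,\qquad \Theta=\frac{\zeta^{\wedge(j-1)}}{(j-1)!}\wedge a .
$$
Expanding in an orthonormal basis $(f_l)$ adapted to the planes gives
$$
\Big\langle\frac{\zeta^{\wedge j}}{j!},\Theta\wedge\xi\Big\rangle=\sum_{i\ge1}\sigma_iP^{(i)}_{j-1}\,J_ia^{(i)}\cdot\xi,\qquad
|\Theta|^2=\sum_{i\ge1}P^{(i)}_{j-1}|a^{(i)}|^2+P_{j-1}|a^{(0)}|^2 .
$$
The first identity gives the gradient. Since $\Theta$ has degree $2j-1$, we have $\sum_l|\Theta\wedge f_l|^2=(m-2j+1)|\Theta|^2$. Therefore $\Delta_ag_j=(m-2j+1)|\Theta|^2/P_j-2|\nabla_ag_j|^2$, which is the stated formula. ∎

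**A Superharmonic Function:** For $m\ge5$, set $\beta=(m-1)/2$ and write $(m-1)/4=j+\theta$, with $j$ an integer and $0\le\theta<1$. For $m=4$, set $\beta=j=1$ and $\theta=0$. In both cases
$$
m-2j-1=\beta+2\theta,\qquad \beta(j+\theta)=B_m.\tag{7}
$$
Define
$$
H=P_j^{-\beta(1-\theta)/2}\,P_{j+1}^{-\beta\theta/2}\in(0,\infty],
$$
where terms with index $j+1$ are omitted when $\theta=0$. Then $H$ is finite exactly at generic bivectors. Since $P_l\le P_1^l$ for every $l$,
$$
H(\zeta)\ge|\zeta|^{-B_m}.\tag{8}
$$

**Lemma 2.** *Let $\xi\sim\mathcal N(0,I)$. For all $\zeta$ and $a$,*
$$
\mathbb E\log|\zeta+a\wedge\xi|\ge\log|\zeta|\quad(m\ge3),\qquad
\mathbb E\,H(\zeta+a\wedge\xi)\le H(\zeta)\quad(m\ge4).
$$

*Proof.* For $m\ge3$, Lemma 1 gives $\Delta_ag_1\ge0$, because $(m-1)p-2p^2\ge0$ on $[0,1]$.

For $m\ge4$, write $H=e^{-\beta g}$ with $g=(1-\theta)g_j+\theta g_{j+1}$. Where $H$ is finite, Lemma 1 gives
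$$
-\frac{\Delta_aH}{\beta H}=\Delta_ag-\beta|\nabla_ag|^2\ \ge\ \sum_{i\ge1}\frac{|a^{(i)}|^2}{\sigma_i^2}\,\Psi(\pi_{ij},\pi_{i,j+1}),
$$
where
$$
\Psi(p,p')=(1-\theta)\big[(m-2j+1)p-2p^2\big]+\theta\big[(m-2j-1)p'-2p'^2\big]-\beta\big((1-\theta)p+\theta p'\big)^2 .
$$
This function is concave. By (7), its values at the corners of the unit square are
$$
\Psi(0,0)=\Psi(1,1)=0,\qquad\Psi(1,0)=\theta(1-\theta)(\beta+2),\qquad\Psi(0,1)=\theta(1-\theta)(\beta-2).
$$
All are nonnegative, since $\beta\ge2$ or $\theta=0$. Hence $\Psi\ge0$ on the square, and $\Delta_aH\le0$.

Now let $\Phi$ be $-g_1$ or $H$, and assume $\Phi(\zeta)<\infty$, as otherwise there is nothing to prove. The map $\xi\mapsto\Phi(\zeta+a\wedge\xi)$ is continuous into $(-\infty,\infty]$. Wherever it is finite, it is smooth with nonpositive Laplacian. It therefore satisfies the local super-mean-value inequality at every point, and so is superharmonic. A standard Gaussian is a mixture of uniform laws on spheres centered at zero, which proves the claim. ∎

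**The Price of Reducing the Error:** Lemma 2 limits the progress a tracker can make when the average input $\epsilon_t+b_t$ is centered. Further progress requires a change of law, which appears in the weights. Set $\rho_0=H(\zeta_0)^{-1/B_m}$, a quantity homogeneous of degree one in $\zeta_0$.

**Lemma 3.** *Let $m\ge4$ and let $\zeta_0$ be generic. For every plan and tracker, the following hold.*

*(a) For each $\eta>0$ there is an almost surely finite $C$ such that, for all $t$,*
$$
B_m\log\frac1{|\zeta_t|}\le\Big(\frac12+\eta\Big)\sum_{l<t}|b_l|^2+C.\tag{9}
$$

*(b) For every horizon $T$, every $0<\rho<\rho_0$ and every $0<\mu<1$,*
$$
\mathbb E\big[w^\mu;\,|\zeta_T|\le\rho\big]\le e^{-\mu(1-\mu)\Lambda},\qquad
\Lambda=\Big(2\sqrt{B_m\log(\rho_0/\rho)}-\|U\|/\sqrt2\Big)_+^2 .
$$

*Proof.* By (5), a Gaussian shift and Lemma 2, the process $L_t[b]H(\zeta_t)$ is a nonnegative supermartingale. It is therefore almost surely bounded. Taking logarithms and using (8) and (3) proves (a).

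For (b), the same supermartingale and (8) give
$$
\mathbb E\big[L_T[b];\,|\zeta_T|\le\rho\big]\le e^{-\ell},\qquad \ell=B_m\log(\rho_0/\rho).
$$
Fix $c\in(0,1)$, and put $\bar p=4\mu(1-\mu)$ and $p=c\bar p\in(0,1)$. Let $r=u+k$, so that $b=(r+u)/2$, and let $b'=(\mu r-pb)/(1-p)$. The terms linear in the noise then match, and
$$
w^\mu=L_T[b]^p\,L_T[b']^{1-p}\exp\sum_{t<T}\Gamma_t,\qquad 2\Gamma=p|b|^2+(1-p)|b'|^2-\mu|r|^2 .
$$
Expanding,
$$
8(1-p)\Gamma=-(\bar p-p)|r|^2+2p(1-2\mu)\,r\cdot u+p|u|^2 .
$$
Maximizing over $r$ and using $(1-2\mu)^2=1-\bar p$ gives $\Gamma\le p|u|^2/(8(1-c))$. By Hölder's inequality,
$$
\mathbb E\big[w^\mu;\,|\zeta_T|\le\rho\big]\le\exp\Big(-\bar p\,c\Big(\ell-\frac{\|U\|^2}{8(1-c)}\Big)\Big).
$$
The supremum of $c\big(\ell-\|U\|^2/(8(1-c))\big)$ over $c\in(0,1)$ is $(\sqrt\ell-\|U\|/\sqrt8)_+^2=\Lambda/4$. ∎

**A Matching Lyapunov Function:** Our tracker always works in a top plane $\Pi_1$ of the current error, chosen measurably in case of ties. Let $\Phi$ be a smooth function of $P_1$ and $P_2$. Write $\mathcal D\Phi$ for its derivative in the direction $\sigma_1\omega_1$. Write $\mathcal A\Phi=\frac12\Delta_a\Phi$, where $a\in\Pi_1$ and $|a|=\sigma_1$. By Lemma 1 and the chain rule, this does not depend on the choice of $a$. For $K,q>0$ put
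$$
\mathcal L_q=q\,\mathcal A-\sqrt{Kq}\,\mathcal D .
$$
This operator will describe a loop that injects noise at rate $q$ and spends $\sum|d_t|^2$ at a rate close to $K$.

**Lemma 4.** *Let $m\ge3$ and $K>2B_m$. There is a function $V$ of $P_1$ and $P_2$, smooth on $\zeta\ne0$, with $V(c\zeta)=V(\zeta)+\log c$ for $c>0$, such that*
$$
\mathcal L_{q(\zeta)}V(\zeta)=-1\qquad(\zeta\neq0)
$$
*for a measurable function $q(\zeta)$ with values in a compact subset of $(0,\infty)$.*

*Proof.* Let $R=g_2-2g_1\in[-\infty,0]$, which is scale invariant. Put $p_1=\pi_{11}\ge2/m$ and, where $P_2>0$, put $p_2=\pi_{12}$.

Normalize $P_1=1$. Then $2P_2=1-\sum_i\sigma_i^4$ lies between $1-p_1$ and $2(1-p_1)$, while $p_2=p_1(1-p_1)/P_2$. Consequently
$$
p_1\le p_2\le\min(1,2p_1),\qquad 1-p_1\le2e^{2R}.\tag{10}
$$
Differentiation gives $\mathcal Dg_1=p_1$ and $\mathcal DR=p_2-2p_1\in[-1,0]$. Lemma 1 and (10) give
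$$
\mathcal Ag_1=\tfrac{m-1}2p_1-p_1^2,\qquad
\mathcal AR=\tfrac{m-3}2p_2-p_2^2-(m-1)p_1+2p_1^2\le-2p_1+p_1^2\le-p_1.\tag{11}
$$

An elementary minimization shows that
$$
2B_m=\inf_{q\ge1}\frac{(1+q(m-3)/2)^2}{q}.\tag{12}
$$
Choose $q_0\ge1$ such that $M_0=1+q_0(m-3)/2$ satisfies $c_0:=Kq_0/M_0^2>1$. Put $q_1=c_0q_0$, so that $\sqrt{Kq_1}=c_0M_0$. By (10), $p_1$ and $p_2$ tend uniformly to $1$ as $R\to-\infty$. In that limit,
$$
\mathcal L_{q_1}g_1\to-c_0,\qquad \mathcal L_{q_1}R\to c_0(1-q_0)\le0 .
$$
So there is a finite $R_1$ such that $\mathcal L_{q_1}g_1+m(\mathcal L_{q_1}R)_+\le-(1+c_0)/2$ whenever $-\infty<R\le R_1$.

Choose a smooth function $\psi$ that vanishes near $-\infty$, has $\psi'=m$ on $[R_1,\infty)$, and satisfies $0\le\psi''\le(c_0-1)/q_1$. Set $V=g_1+\psi(R)$. Near a nonzero point with $P_2=0$ we have $V=g_1$, so $V$ is smooth. At such a point $\mathcal L_{q_1}V=-c_0$. Elsewhere,
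$$
\mathcal L_qV=\mathcal L_qg_1+\psi'(R)\,\mathcal L_qR+\tfrac q2\psi''(R)(p_2-2p_1)^2 .
$$
If $R\le R_1$, this gives $\mathcal L_{q_1}V\le-1$. If $R\ge R_1$, then (11) gives $\mathcal AV\le-\frac{m+1}2p_1\le-1$. Since $|\mathcal DV|\le m+1$, a fixed large $q_2$ satisfies $\mathcal L_{q_2}V\le-1$ in this second region.

Let $q(\zeta)$ be the least positive solution of $\mathcal L_qV(\zeta)=-1$. It exists by continuity in $q$ and is at most $\max(q_1,q_2)$. It is bounded away from zero because $\mathcal AV$ and $\mathcal DV$ are bounded. ∎

Equation (12) explains the change in (1) at $m=5$. Noise in the top plane enlarges $\sigma_1$ and shrinks the remaining singular values. The constraint $q\ge1$ asks for enough noise that those values shrink as fast as $\sigma_1$ does. This constraint is active from $m=5$ on.

**Loops with Prescribed Area and Variance:** By Cauchy–Schwarz, an $n$-step loop with $\sum|a_t|^2=Q$ and $|\sum a_t\wedge d_t|=A$ has $\max|d_t|^2\ge A^2/(Qn)$. The next lemma nearly attains this value when $Q/A$ is small.

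**Lemma 5.** *Let $0<\eta<1/5$, let $A,Q>0$, and put $\kappa=Q/A$. Let $\omega$ be the unit bivector of an oriented plane. For every integer $n\ge2\eta^{-3/2}(1+1/\kappa)$ there is a path $d_0=0,d_1,\dots,d_n=0$ in that plane, with increments $a_t$, such that*
$$
\sum_t|a_t|^2=Q,\qquad\sum_ta_t\wedge d_t=-A\omega,\qquad\max_t|d_t|^2\le\frac{1+\kappa^2}{1-4\eta}\cdot\frac{A^2}{Qn}.
$$
*Each $a_t\wedge d_t$ is a nonpositive multiple of $\omega$.*

*Proof.* Identify the plane with $\mathbb C$. For $r>0$ and $\varphi\in(0,\pi)$, take
$$
d_t=r\chi_te^{\mathrm i\varphi t},\qquad\chi_t=\min\Big(1,\frac t{\eta n},\frac{n-t}{\eta n}\Big).
$$
Then $X=\sum_t\chi_t\chi_{t+1}\ge(1-3\eta)n$ and $Y=\sum_t(\chi_{t+1}-\chi_t)^2\le1/(\eta^2n)$. Moreover,
$$
a_t\wedge d_t=-r^2\chi_t\chi_{t+1}\sin\varphi\;\omega,\qquad\sum_t|a_t|^2=r^2\big(Y+2X(1-\cos\varphi)\big).
$$
Choose $r^2=A/(X\sin\varphi)$ to obtain the required area. With $\tau=2\tan(\varphi/2)$, the condition $\sum|a_t|^2=Q$ reads
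$$
\tau+\frac YX\cdot\frac{1+\tau^2/4}{\tau}=\kappa .
$$
The left side exceeds $\kappa$ at $\tau=\kappa$. By the assumption on $n$, it is at most $\kappa$ at $\tau=(1-\eta)\kappa$. Take a solution between these values. Then $\sin\varphi=\tau/(1+\tau^2/4)\ge(1-\eta)\kappa/(1+\kappa^2)$, which gives the bound on $r^2$. ∎

Lemmas 4 and 5 combine into the following tracker.

> **Algorithm 1: Top-Plane Loop Tracker (zero plan)**
>
> **Given:** $K>2B_m$, $\eta\in(0,1/5)$, a small $h>0$, and $\nu=2(1-2\eta)h$.
>
> Apply $k=-e$ once, so that $d=0$. Then, for blocks $i=1,2,\dots$:
>
> 1. Read the current value $Z_i$ of $\zeta$. If $Z_i=0$, apply $k=0$ from then on.
> 2. Compute $\sigma_1$ and $\omega_1$ for $Z_i$. Set $Q=h\,q(Z_i)\,\sigma_1^2$ and $A=\sqrt{KhQ}$.
> 3. Set $n_i=\big\lceil\max\big(e^{\nu i},\,2\eta^{-3/2}(1+A/Q)\big)\big\rceil$.
> 4. During the next $n_i$ steps, make $d$ follow the loop of Lemma 5 for $(A,Q,\omega_1)$ by applying $k_t=(-1)^t(d_t+d_{t+1})$.

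## V. Results

**Failure of Exponential Tracking:** The first theorem also covers the Euclidean state error used in [1]. Part (a) rules out exponential tracking even with a random rate, a random prefactor, and only a positive probability of success.

**Theorem 1.** *Consider any tracker for (2).*

*(a) Suppose a subspace $W\subseteq\mathbb R^m$ has dimension at least three, the projections of the $u_t$ on $W$ are square summable, and the projection of $\zeta_0$ on $\Lambda^2W$ is nonzero. Then, almost surely,*
$$
\sum_t\mathrm{err}_t^2=\infty\qquad\text{and}\qquad\sum_t\|x_t-x_t^*\|^2=\infty .
$$

*(b) Let $m\ge4$, let $\zeta_0$ be generic, and suppose $\bar u^2=\limsup_t\frac1t\sum_{l<t}|u_l|^2$ is finite. Then, almost surely,*
$$
\limsup_t\|x_t-x_t^*\|^{1/t}\ge\exp\big(-\bar u^2/(2B_m)\big).
$$

For $m\ge4$ and a constant plan $u$, part (a) applies to almost every initial error with $W=u^\perp$.

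*Proof.* (a) Projection on $W\times\Lambda^2W$ gives a system of the same form, with the same filtration and no larger errors. We may therefore assume $W=\mathbb R^m$. We first show that, almost surely on the event $\{\sum|e_t|^2<\infty\}$, the sequence $\zeta_t$ has a nonzero limit.

Fix an integer $M$. Let $\tau$ be the first $t$ for which $\sum_{l\le t}(|s_l|^2+|b_l|^2)>M$, and put $\tilde b_t=b_t1_{\{t<\tau\}}$. The martingale $L_t[\tilde b]$ has second moment at most $e^M$ and a positive limit. It defines a law $\mathbb M$ equivalent to $\mathbb Q$.

By (5), $\tilde\zeta_t=\zeta_{\min(t,\tau)}$ is an $\mathbb M$-martingale with second moment at most $|\zeta_0|^2+(m-1)M$. Thus it converges, and the expectations of $\log^+|\tilde\zeta_t|$ are bounded. Lemma 2 gives $\mathbb E_{\mathbb M}\log|\tilde\zeta_t|\ge\log|\zeta_0|$, so the expectations of $\log^-|\tilde\zeta_t|$ are bounded as well. By Fatou's lemma, the limit is almost surely nonzero. On $\{\sum|e_t|^2<\infty\}$ we have $\tau=\infty$ for some $M$. This proves the claim, and with it the first assertion.

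Suppose next that $\sum\|x_t-x_t^*\|^2<\infty$. Then $z_t-z_t^*\to0$ and $\zeta_t$ has a nonzero limit. By (4), $|y_t^*||e_t|$ is eventually bounded away from zero. The law of the iterated logarithm and the square summability of the plan give $|y_t^*|^2=O(t\log\log t)$. Hence $\sum|e_t|^2=\infty$, a contradiction.

(b) Work on the event that the limit superior is less than a given $\gamma<1$. There $k_t=O(\gamma^t)$, so $\sum_{l<t}|b_l|^2\le(\bar u^2+o(1))t$. Since $y_t^*=O(t)$, (4) gives $\zeta_t=O(t\gamma^t)$. If the event has positive probability, (9) forces $B_m\log(1/\gamma)\le(\frac12+\eta)\bar u^2$ for every $\eta>0$. ∎

**The Optimal Tracking Rate:** For the zero plan, Algorithm 1 matches the lower bound, including its constant.

**Theorem 2.** *Let $m\ge3$ and let the plan be zero.*

*(a) If $\zeta_0$ is generic, every tracker satisfies $\limsup_t t\,\mathrm{err}_t^2\ge B_m$ almost surely.*

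*(b) For every $B'>B_m$, the parameters of Algorithm 1 can be chosen so that $\limsup_t t\,\mathrm{err}_t^2\le B'$ almost surely, from every initial condition.*

*Proof.* (a) The case $m=3$ is trivial. For $m\ge4$, suppose that $\mathrm{err}_t^2\le c/t$ for all large $t$ with positive probability. On this event $|b_t|^2=|k_t|^2/4\le c/t$ eventually. Then (9) gives
$$
\tfrac12B_m\log t\le(\tfrac12+\eta)\,c\log t+O(1)
$$
for every $\eta>0$. Hence $c\ge B_m$.

(b) We may assume $Z_1\ne0$. We estimate one block, then the sequence of blocks, and finally the error inside a block.

*One block.* Block starting times are stopping times, and each loop is fixed at the start of its block. By (6), conditionally on the past,
$$
Z_{i+1}=Z_i-A\omega_1+\sum_ta_t\wedge\xi_t,\qquad A=h\sqrt{Kq}\,\sigma_1,\qquad\sum_t|a_t|^2=hq\sigma_1^2,
$$
where $q=q(Z_i)$ and the $a_t\in\Pi_1$ are deterministic. Thus $G=(Z_{i+1}-Z_i)/|Z_i|$ is Gaussian, with mean $O(h)$ and covariance $O(h)$. Constants in this step depend only on $m$, $K$ and the choice of $V$.

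For small $h$, the $\omega_1$-component of $Z_{i+1}/|Z_i|$ is a nondegenerate Gaussian with mean at least $m^{-1/2}$ and variance at most one. Such variables have uniformly bounded densities near zero. Since $V-g_1$ is bounded, it follows that $Z_{i+1}\ne0$ almost surely and that $V(Z_{i+1})-V(Z_i)$ has uniformly bounded conditional second moment.

Expand $V$ to second order at $Z_i/|Z_i|$. On $\{|G|\le1/2\}$ the remainder is $O(|G|^3)$. The complementary event has probability $O(h^4)$, so it contributes $O(h^2)$ by Cauchy–Schwarz. Lemma 4 now gives
$$
\mathbb E\big[V(Z_{i+1})-V(Z_i)\mid\text{past}\big]=h\,\mathcal L_qV(Z_i)+O(h^{3/2})=-h+O(h^{3/2}).
$$

*The sequence of blocks.* Take $h$ small enough that the last error term is at most $\eta h/2$ in absolute value. The strong law for martingale differences shows that, almost surely, for all large $i$,
$$
e^{-(1+\eta)hi}\le|Z_i|\le e^{-(1-\eta)hi}.\tag{13}
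$$
The ratio $\kappa_i=Q/A=\sigma_1\sqrt{q/K}$ is comparable to $|Z_i|$. Hence $\kappa_i\to0$. Also $1/\kappa_i=o(e^{\nu i})$, because $1+\eta<2(1-2\eta)$. Therefore $n_i=\lceil e^{\nu i}\rceil$ for all large $i$, and block $i$ ends at a time
$$
t_i=(1+o(1))\,\frac{n_i}{1-e^{-\nu}} .
$$

*Inside a block.* The difference $\zeta_t-Z_i$ is a drift of norm at most $A$ plus a martingale with second moment at most $(m-1)Q$. By Doob's inequality, the conditional probability that $|\zeta_t|$ exceeds $i|Z_i|$ during block $i$ is $O(i^{-2})$. The Borel–Cantelli lemma and (13) give
$$
t|\zeta_t|^2=O\big(i^2e^{\nu i-2(1-\eta)hi}\big)=O\big(i^2e^{-2\eta hi}\big)\to0 .
$$
Finally, $|e_t|=|d_t|$ and $A^2/Q=Kh$. Lemma 5 yields
$$
\limsup_t\,t|e_t|^2\le\frac{Kh}{(1-4\eta)(1-e^{-\nu})}.
$$
As $h\to0$, the right side tends to $K/\big(2(1-4\eta)(1-2\eta)\big)$. Choose $K$ close to $2B_m$, then $\eta$ small, and then $h$ small. ∎

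**Tracking vs. Sampling:** The last theorem concerns a finite horizon. It relates the threshold $\alpha$, the sample size and the tracking accuracy.

**Theorem 3.** *Let $m\ge4$, and fix initial states with $\zeta_0$ generic.*

*(a) Take any horizon, plan, tracker and cost $S\ge0$. Let $0<\rho<\rho_0$, $\alpha\ge0$ and $0<\delta<1$. Suppose that, with probability at least $\delta$, all $N$ rollouts have $\mathrm{err}_T\le\rho$ and $\mathcal F_{MC}\le\alpha$. Then*
$$
\sqrt{\frac\alpha\lambda+\log\frac1\delta}+\sqrt{\log\frac N\delta}+\frac{\|U\|}{\sqrt2}\ \ge\ 2\sqrt{B_m\log\frac{\rho_0}\rho}.\tag{14}
$$

*(b) Let the plan be zero, and fix $B'>B_m$, $\lambda>0$ and $\bar S<\infty$. For each small $\rho$ there are a horizon and a tracker with the following property. With $N=\lceil\rho^{-4B'}\rceil$, the probability that all rollouts have $\mathrm{err}_T\le\rho$ tends to one as $\rho\to0$. Moreover, $\mathcal F_{MC}-\mathcal F\to0$ in probability, uniformly over costs with $0\le S\le\bar S$.*

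*Proof.* (a) Let $X=\frac1N\sum_nw_n1_{\{\text{rollout }n\text{ has }|\zeta_T|\le\rho\}}$. On the stated event, $X\ge e^{-\alpha/\lambda}$. For $0<\mu<1$, Markov's inequality, the subadditivity of $x\mapsto x^\mu$, and Lemma 3(b) give
$$
\delta\le e^{\mu\alpha/\lambda}\,\mathbb EX^\mu\le e^{\mu\alpha/\lambda}N^{1-\mu}e^{-\mu(1-\mu)\Lambda}.
$$
Equivalently,
$$
\Lambda\le\frac{\alpha/\lambda+\log(1/\delta)}{1-\mu}+\frac{\log(N/\delta)}\mu .
$$
Minimizing over $\mu$ and taking square roots proves (14).

(b) We use a tracker that first tracks efficiently under $\mathbb P$, which controls the weights. It then tracks the remaining rollouts under $\mathbb Q$.

Substituting $\epsilon_t=v_t-k_t$ in (5) gives
$$
-\zeta_{t+1}=-\zeta_t+a_t\wedge d_t+a_t\wedge\big((-1)^{t+1}v_t\big).
$$
Thus $(d,-\zeta)$ obeys (6) when the $v_t$ are independent standard Gaussians. Fix $B_m<B^{(1)}<B^{(2)}<B'$, and put $T_1=\lceil\rho^{-2}\log(1/\rho)\rceil$. Define the tracker as follows.

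- Until time $T_1$, run Algorithm 1 with $-\zeta$ in place of $\zeta$, using the parameters that Theorem 2(b) provides for $B^{(1)}$.
- At time $T_1$, apply $k=-e$.
- If $|\zeta_{T_1+1}|\le\rho$, apply $k=0$ from then on. This freezes both the error and the weight. Otherwise, restart Algorithm 1 in its original form.

Under $\mathbb Q$, Theorem 2(b) shows that a rollout almost surely has $\mathrm{err}_t\le\rho$ for all large $t$. Choose $T>T_1$ with $\mathbb Q(\mathrm{err}_T>\rho)\le\rho/N$. A union bound proves the tracking assertion.

Under $\mathbb P$, Theorem 2(b) applies to the first phase. Since $|\zeta_{T_1+1}|\le(1+|v_{T_1}|)\,\mathrm{err}_{T_1}$ and $T_1^{-1/2}=o(\rho)$, the tracker freezes with probability tending to one. Also $|k_t|\le|e_t|+|e_{t+1}|$, so
$$
\sum_{t\le T_1}|k_t|^2\le(4B^{(1)}+o(1))\log T_1=(8B^{(1)}+o(1))\log(1/\rho),
$$
where the $o(1)$ terms tend to zero in probability. On the freezing event,
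$$
\log w=\tfrac12\sum_{t\le T_1}|k_t|^2-\sum_{t\le T_1}k_t\cdot v_t .
$$
Apply (3) under $\mathbb P$, with $v$ as the noise and $\eta$ small. This gives $\mathbb P(w>\bar w)\to0$ for $\bar w=\rho^{-4B^{(2)}}$.

Split each weight according to whether $w\le\bar w$, and note that $\mathbb E[w^2;w\le\bar w]\le\bar w$. We obtain
$$
\mathbb E\big|e^{-\mathcal F_{MC}/\lambda}-e^{-\mathcal F/\lambda}\big|\le\sqrt{\bar w/N}+2\,\mathbb P(w>\bar w)\to0 .
$$
Since $e^{-\mathcal F/\lambda}\ge e^{-\bar S/\lambda}$, the result follows. ∎

For costs bounded by $\bar S$, a consistent estimate satisfies $\mathcal F_{MC}\le\bar S+1$ with high probability. Parts (a) and (b) therefore identify the sample exponent at the zero plan as $4B_m$, which equals $(m-1)^2/2$ for $m\ge5$. Part (a) also applies to the accuracy $\rho=\rho_0\gamma^T$ suggested by [1]. If $\alpha/\lambda$ and $\|U\|^2$ are $o(T)$ and $\delta$ is fixed, it requires $N\ge\gamma^{-(4B_m-o(1))T}$.

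**Role of the Assumptions:** Two short arguments at the zero plan locate the source of the obstruction.

First, three inputs are needed. For $m=2$, the loop $0,a,0$ with $|a|=c|\zeta|$ multiplies the scalar $\zeta$ by $1+\sqrt2\,cg$, where $g$ is a standard Gaussian. The expected logarithm of the absolute value of this factor is $-c^2+o(c^2)$. Repeating the loop with small $c$ gives almost sure exponential tracking, by the mechanism of [14].

Second, it matters that the tracker does not see $\epsilon_t$. If it did, it could choose $a_t$ in (6) to minimize $\mathrm{err}_{t+1}$, as in a randomized Kaczmarz iteration [20]. With $\xi'=\xi_t+d_t$, the squared error would then fall by at least $|d_t+\zeta_t\xi'|^2/(1+|\xi'|^2)$. Because $|d_t|\le\mathrm{err}_0$, the conditional density of $\xi'$ is bounded below on the unit ball. The expected decrease is therefore at least a fixed fraction of $\mathrm{err}_t^2$, and tracking is exponential in mean square. The weight formula of [1] does not apply to such a tracker.

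## VI. Conclusions

Controllability and white-noise excitation do not suffice for the tracking assumption of RMPPI. On Brockett's integrator with $m\ge3$, the zero plan and a generic initial error, the best polynomial rate of tracking is $t^{-1/2}$, with optimal constant $\sqrt{B_m}$. For $m\ge4$, the same constant gives the sharp exponent $4B_m$ for the number of rollouts when costs are bounded and the horizon is free.

These limits concern the requirement that each real rollout follow its own noisy nominal rollout. They do not say that path integral control fails on this plant, and they make no claim about the vehicle model in [1]. We have proved sharpness only for the zero plan. An analysis of RMPPI that covers these systems must weaken the tracking requirement or change how the two rollouts share their noise.
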